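# The Handshake under Full Foresight: Sharp Thresholds for Tacit Collusion between Rational Market Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Foscari et al. (2025a) showed that a market maker and a market taker who myopically follow the gradient of their own wealth end up inflating the price. They asked whether this survives farsighted strategic play. We answer the question for subgame-perfect equilibria in arbitrary history-dependent strategies. With a finite horizon, every equilibrium inflates the price at the maximal rate. With an infinite horizon, non-collusive equilibria appear, however small the discount factor. We bound the largest equilibrium probability of avoiding collusion between two explicit powers of the ratio of capitalization to cash, and show that both powers are attained. This gives two exact volatility thresholds. Below the first, collusion becomes certain as the ratio grows. Above the second it does not, and between them the outcome depends on the players' patience. The upper bound extends, with the same exponent, to any number of risk-averse agents under general sequential trading rules.

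## 1 Introduction

Automated traders are commonly evaluated by the market value of their portfolios, and their own trades move the prices used in that evaluation. Foscari et al. (2025a) studied the consequences in a game between a *maker*, who sets liquidity, and a *taker*, who sets quantities. Both hold the asset, so both gain when a trade pushes its price up. Myopic gradient learners therefore drive the price away from fundamentals without communicating.

A regulator needs to know whether this is a defect of simple algorithms, which better algorithms would remove, or a property of the market. The first open problem of Foscari et al. asks exactly this. They point to opposing views: sophistication may strengthen collusion (Calvano et al., 2020) or weaken it (Abada et al., 2024). In their game the answer is not evident, because farsighted players have a conflict that myopic players ignore. Each trade that raises the price also transfers shares, and with them a claim on every later rise. We study the following question:

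*When agents are fully rational and may use any threats and promises, can the market avoid collusion?*

Let $G>1$ be the largest factor by which one trade can raise the price. We call the profile that achieves it in every round the *handshake*. Our results are as follows.

- **Finite horizon.** Every equilibrium follows the handshake (Theorem 1).
- **Infinite horizon, all equilibria.** When positions are large relative to cash and impact outweighs volatility, every equilibrium price path stays close to the handshake path forever, with high probability. This holds for general sequential markets with constant relative risk aversion (Theorem 2).
- **Infinite horizon, non-collusive equilibria.** If the maker's position is small, there is an equilibrium in which, with high probability, the price equals its fundamental value in every round. The discount factor can be arbitrarily small (Theorem 3).
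- **Sharp rates.** The largest equilibrium probability of avoiding collusion lies between two powers of the initial price, and each is attained (Theorem 4).

For log-normal shocks with volatility $\sigma$, the resulting thresholds are $\sigma^2=2\log G$ and $\sigma^2=2\log\widehat G$. Here $\widehat G$ exceeds $G$ by a factor that tends to one as the largest permitted trade shrinks. Patience can move the critical volatility from the upper threshold to the lower one, and no further.

## 2 Related works

**The maker–taker game.** The model, the parameterization of actions, the definition of collusion and the observation that the one-round game has common interests are due to Foscari et al. (2025a). Their revised paper (Foscari et al., 2025b) is the closest work. It adds a farsighted objective, the long-run growth rate of wealth, and evaluates it on stationary profiles that keep fixed positive reserves. The two players then have identical objectives, so the conflict over shares disappears. We keep this conflict and allow history-dependent strategies and deviations. Onger and Foscari (2026) study equilibria and learning in a different game, in which several makers compete on quotes.

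**Algorithmic collusion and self-inflated valuations.** Simulations show supra-competitive outcomes in pricing (Calvano et al., 2020) and in informed trading (Dou et al., 2025). Harrington (2018) identifies collusion with reward–punishment schemes that sustain such outcomes. The effect of a large holder's trades on its own valuation is studied by Maymin (2010), Knuteson (2016) and van der Beck et al. (2024). In our game no player can move the price alone, since either side can make the impact zero.

**Folk and anti-folk theorems.** Lagunoff and Matsui (1997) proved that asynchronous moves force patient players to the efficient outcome of a pure coordination game. The result is sensitive to conflicts of interest (Dutta, 1995; Yoon, 2001), although it tolerates small ones at a fixed discount factor (Lagunoff and Matsui, 2001). Theorem 2 uses their idea that each mover in turn can steer play toward the common optimum. Here the size of the conflict is endogenous and depends on the price that the players are inflating. Our non-collusive equilibria use punishment phases in the manner of Abreu (1988), and costly delay resembling the strikes of Fernandez and Glazer (1991). The tail estimates are classical (Feller, 1971; Kesten, 1973; Goldie, 1991).

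## 3 Model

We write price impact as a factor $\eta_t$. In the notation of Foscari et al., $\eta_t=1+\delta_t/P_t$.

**Assumption 1** (Price formation). The market price and the fundamental price satisfy $F_1=P_1$ and
$$P_{t+1}=\eta_tP_t\,\varepsilon_{t+1},\qquad F_{t+1}=F_t\,\varepsilon_{t+1}.$$
The shocks are i.i.d., with mean one, finite variance, a positive density on $(0,\infty)$, and finite negative moments of all orders.

Log-normal shocks with mean one satisfy this assumption.

In the original game the feasible set is open and the ask illiquidity is unbounded, so best responses need not exist. We therefore bound the ask illiquidity and the order size.

**Assumption 2** (Trading limits). Fix $V>0$ and $K\in(0,1)$, and put $x=VK$ and $G=1+x$. We assume $K^2G<1$, which is the original feasibility condition for purchases, and put
$$\widehat G=\frac{G}{1-K^2G}.$$

### 3.1 Two-player game

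The maker $\mathbb M$ and the taker $\mathbb T$ start with positive cash $C_1^p$ and inventory $I_1^p$. The totals $C$ and $I$ never change. The capacities for buying and selling are
$$A_t=\min\{I_t^{\mathbb M},C_t^{\mathbb T}/P_t\},\qquad B_t=\min\{I_t^{\mathbb T},C_t^{\mathbb M}/P_t\}.$$

**Trading Protocol 1.** In each round $t$:

1. Both players observe an independent uniform signal, which does not affect payoffs.
2. The maker quotes $(v_\alpha,v_\beta)\in[0,V]\times[0,\infty)$.
3. The taker picks $k\in[-K,K]$, subject to $v_\beta|k|<1$ if $k<0$.
4. If $k\ge0$, the taker buys $k^2A_t$ shares and $\eta_t=1+v_\alpha k$. If $k<0$, the taker sells $k^2B_t$ shares and $\eta_t=1-v_\beta|k|$.
5. The trade settles at price $\eta_tP_t$, and then the shock occurs.

This is the square-root impact model of Foscari et al., with the parameters and the direction of trade chosen afresh in every round. The price and all holdings stay positive.

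We record the state in units of cash:
$$s=(a,b,c,d)=(PI^{\mathbb M},\,PI^{\mathbb T},\,C^{\mathbb M},\,C^{\mathbb T}),\qquad \Lambda=a+b.$$
We call $a$ and $b$ the players' *positions*, and $i^p=I^p/I$ their *inventory shares*. If the taker pays the signed amount $z$, the next state is
$$\big((\eta a-z)\varepsilon,\ (\eta b+z)\varepsilon,\ c+z,\ d-z\big).$$

Wealth is $W_t^p=C_t^p+P_tI_t^p$. With horizon $n$ and discount factor $\lambda\in(0,1]$, player $p$ maximizes
$$U^p=\mathbb E\sum_{t=1}^{n}\lambda^{t-1}(W^p_{t+1}-W^p_t)=\mathbb E\sum_{t=1}^{n}\lambda^{t-1}(\eta_t-1)P_tI_t^p. \tag{1}$$
The myopic game is the case $n=1$. Unless stated otherwise, $n=\infty$ and $0<\lambda<1/G$, which is the range in which payoffs are finite.

Put $g=x/(1-\lambda G)$. Since $g=x+\lambda Gg$, telescoping gives, for every profile,
$$U^{\mathbb M}+U^{\mathbb T}=g\Lambda_1-(1+\lambda g)\,\mathbb E\sum_{t\ge1}\lambda^{t-1}(G-\eta_t)\Lambda_t\ \le\ g\Lambda_1. \tag{2}$$

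## 4 Strategy profiles

Strategies may be randomized and may depend measurably on the whole history. An *equilibrium* is a subgame-perfect equilibrium. From any history, the contribution to (1) of all rounds more than $t$ steps ahead is $O((\lambda G)^t\Lambda)$, uniformly over profiles. It therefore suffices to check one-shot deviations.

**Definition 1** (Collusion). A play is *collusive* if $P_t/F_t\to\infty$. For fixed initial holdings, let
$$q(P_1)=\sup_{\text{equilibria}}\ \mathbb P(\text{the play is not collusive}).$$
We say that *impact stops* if $\eta_t=1$ for all large $t$. Such a play is not collusive.

Thus every equilibrium is collusive in the sense of Foscari et al. exactly when $q(P_1)=0$. With holdings fixed, $P_1$ is proportional to the ratio of capitalization to cash.

**Strategy 1** (Handshake). After every history the maker quotes $(V,0)$, and after every quote the taker plays $k=K$. The resulting price is $P_t^*=G^{t-1}F_t$.

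Let $H^p(s)$ be the handshake payoff from state $s$. Let $J^p(\eta,z)$ be the payoff when the current round produces $(\eta,z)$ and the handshake follows. Put $g_n=x\sum_{j=0}^{n-1}(\lambda G)^j$, so that $g_\infty=g$.

**Lemma 1.** *Suppose that $n$ rounds remain, with $1\le n\le\infty$.*

*(a) $H^{\mathbb M}+H^{\mathbb T}=g_n\Lambda$ and $xa\le H^{\mathbb M}\le g_na$. In particular, $H^{\mathbb T}\ge g_nb$.*

*(b) For feasible outcomes with $\eta\le\eta'$ and $z\le z'$, we have $J^{\mathbb T}(\eta',z')-J^{\mathbb T}(\eta,z)\ge(\eta'-\eta)b$. The inequality is strict if $z<z'$ and $n\ge2$.*

*(c) If the taker plays $k=K$, then $J^{\mathbb M}$ is strictly increasing in $v_\alpha$.*

*Proof.* Say that $\Psi(a,d)\ge0$ has *class $e$* if it is nondecreasing, homogeneous of degree one, and at most $e\min\{a,d\}$. For $y\geq 0$ we have $(a+y,d+y)\le(1+y/\min\{a,d\})(a,d)$, so such a function satisfies
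$$0\le\Psi(a+y,d+y)-\Psi(a,d)\le ey. \tag{3}$$
We show by induction that
$$H^{\mathbb M}=g_na-\Gamma_n(a,d),\qquad H^{\mathbb T}=g_nb+\Gamma_n(a,d),$$
where $\Gamma_0=0$ and $\Gamma_n$ has class $g_n-x$ for $n\ge1$. This gives (a).

Assume the claim for $n-1$, and put $g'=g_{n-1}$ and $\Psi(a,d)=\mathbb E\,\Gamma_{n-1}(a\varepsilon,d)$. Since $\mathbb E\varepsilon=1$, the function $\Psi$ has the same class as $\Gamma_{n-1}$. Moreover,
$$J^{\mathbb T}=(\eta-1)b+\lambda\big[g'(\eta b+z)+\Psi(\eta a-z,d-z)\big],$$
$$J^{\mathbb M}=(\eta-1)a+\lambda\big[g'(\eta a-z)-\Psi(\eta a-z,d-z)\big].$$
Part (b) follows from (3), by raising first $\eta$ and then $z$.

For (c), we have $z=\eta K^2\min\{a,d\}$, so raising $\eta$ raises $\eta a-z$ and lowers $d-z$. By (3) and monotonicity, neither change lowers the bracket in $J^{\mathbb M}$.

Finally, $\Gamma_n=\lambda[g'z+\Psi(Ga-z,d-z)]$ with $z=GK^2\min\{a,d\}$. The bracket is nondecreasing in each of $a$, $d$ and $z$, and is at most $g'\min\{Ga,d\}$. Hence $\Gamma_n$ has class $\lambda Gg'=g_n-x$. The representation passes to the limit $n=\infty$, where the same arguments give (b) and (c). $\square$

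**Theorem 1.** *The handshake is an equilibrium for every horizon. If the horizon is finite, every equilibrium has $v_\alpha=V$ and $k=K$ in every round almost surely, so that $P_t=P_t^*$.*

*Proof.* For any quote, $k=K$ maximizes $\eta$ and uniquely maximizes $z$. Parts (b) and (c) of Lemma 1 therefore exclude profitable one-shot deviations.

For uniqueness, use backward induction. In the last round, every best response gives $\eta=1+v_\alpha K$, so the maker quotes $V$ and the taker plays $K$. In an earlier round, continuation payoffs are those of the handshake. Then $K$ is the only best response by (b), and $V$ is the only optimal ask quote by (c). $\square$

## 5 Collusion in every equilibrium

Backward induction is unavailable with an infinite horizon. We replace it with an argument based on the scarcity of cash, which applies to a much larger class of markets.

**Definition 2** (Sequential market). There are finitely many players, with positive initial inventories, and prices follow Assumption 1. Each round consists of a public signal followed by at most $L$ moves, made one at a time and observed by all. The movers and their options may depend on the history.

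The moves determine an impact factor $\eta_t\in(0,G]$ and net trades at price $\eta_tP_t$. Holdings stay nonnegative, and total cash is $C$. After every history and signal, some sequence of moves gives $\eta_t=G$.

The impact law and the matching rule are otherwise arbitrary. For example, several makers may quote in turn, with orders routed to the best quote.

Each player maximizes $\mathbb E\sum_t\lambda^{t-1}u(W_{t+1}^p)$, where $\lambda<1$ and $u(w)=w^{1-\gamma}/(1-\gamma)$ for some $\gamma\ge0$. For $\gamma=1$ we take $u=\log$. To keep payoffs finite, we impose the following conditions.

- If $\gamma<1$, then $\lambda\,\mathbb E(G\varepsilon)^{1-\gamma}<1$.
- If $\gamma\ge1$, the rules guarantee $\eta_t\ge\eta_0$ for some $\eta_0\in(0,1]$ with $\lambda\,\mathbb E(\eta_0\varepsilon)^{1-\gamma}<1$.

For $\gamma=0$ this objective is an increasing affine function of (1), so the two-player game is included.

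For $\bar G>1$ with $\mathbb E\log(\bar G\varepsilon)>0$, let $\vartheta(\bar G)$ be the unique positive solution of
$$\mathbb E\big[(\bar G\varepsilon)^{-\vartheta}\big]=1.$$
If $\mathbb E\log(\bar G\varepsilon)\le0$, put $\vartheta(\bar G)=0$. We use the following classical estimates.

**Lemma 2** (Feller, 1971, Ch. XII; Kesten, 1973; Goldie, 1991). *Let $\Pi_t=\bar G^{t-1}F_t/F_1$ and $\rho>0$. Under Assumption 1, as $y\to\infty$,*
$$\mathbb P\big(\exists t:\Pi_t\le1/y\big)=\Theta\big(y^{-\vartheta(\bar G)}\big),\qquad \mathbb P\Big(\sum_{t\ge1}\Pi_t^{-\rho}\ge y^\rho\Big)=\Theta\big(y^{-\vartheta(\bar G)}\big).$$

For $\vartheta>0$, these are Cramér's ruin estimate and the Kesten–Goldie estimate for perpetuities. For $\vartheta=0$, both probabilities equal one, because a nondegenerate random walk with nonpositive mean is unbounded below.

**Theorem 2.** *Consider a sequential market and put $m_t=\min_pP_tI_t^p/C$. There are $\rho\in(0,1]$ and $D<\infty$, depending only on $\lambda,\gamma,G,\eta_0,L$ and the law of the shocks, such that in every equilibrium, almost surely for all $t$,*
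$$1-\frac{DY}{m_1^\rho}\ \le\ \Big(\frac{P_t}{P_t^*}\Big)^{\rho}\ \le\ 1,\qquad\text{where}\quad Y=\sum_{j\ge1}\Big(\frac{P_1}{P_j^*}\Big)^{\rho}.$$
*Consequently, for each $\delta\in(0,1)$, uniformly over equilibria,*
$$\mathbb P\big(P_t\ge(1-\delta)P_t^*\text{ for all }t\big)\ \ge\ 1-O\big(m_1^{-\vartheta(G)}\big).$$

The random variable $Y$ depends only on the shocks, so one event works for all equilibria. The exponent does not depend on patience, risk aversion or the number of players.

The proof rests on the fact that a player can be rewarded for passing up a price rise only through trades, and no player's trade is worth more than $C$. Rewards are therefore small relative to a large position. Each round then falls only slightly short of maximal impact, and positions grow further. See Appendix A.1 for the full proof.

## 6 Equilibria without collusion

We return to the two-player game. Theorems 1 and 2 might suggest that the handshake is always the only outcome, at least for impatient players. This is false for every discount factor.

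**Theorem 3.** *For every $\lambda\in(0,1/G)$ and $\delta\in(0,1)$ there is $r_2>0$ with the following property. From every state with $a\le r_2\min\{b,c,d\}$, there is an equilibrium in which*
$$\mathbb P(P_t=F_t\text{ for all }t)\ge1-\delta.$$

The construction has two layers. In a *toll*, the maker withholds price impact for one round and the taker sells it some shares. Refusing the toll cannot simply be punished by demanding it again, because a partial payment may leave the maker too invested to withhold impact. The punishment therefore waits until the taker has bought the shares back.

In a *truce*, the taker keeps buying at zero impact. The maker is compensated by a small chance of a toll in each round. As the maker's inventory shrinks, the required chance decays geometrically, so with high probability the toll never occurs. See Appendices A.2 and A.3 for the full proof.

## 7 Sharp thresholds

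We now state the main result. Its implicit constants may depend on everything except $P_1$.

**Theorem 4.** *Consider the two-player game with fixed positive initial holdings and $\lambda\in(0,1/G)$.*

*(A) General bounds. We have $q(P_1)>0$ for every $P_1$. As $P_1\to\infty$,*
$$q(P_1)=\Omega\big(P_1^{-\vartheta(\widehat G)}\big)\qquad\text{and}\qquad q(P_1)=O\big(P_1^{-\vartheta(G)}\big).$$

*(B) The upper bound is attained. For every $\lambda$ there is $r_0>0$ such that, if $i_1^{\mathbb M}\le r_0$, then*
$$q(P_1)=\Theta\big(P_1^{-\vartheta(G)}\big).$$

*(C) The lower bound is attained. For all initial holdings there is $\lambda_0>0$ such that, if $\lambda\le\lambda_0$, then*
$$q(P_1)=\Theta\big(P_1^{-\vartheta(\widehat G)}\big).$$

The two exponents correspond to two ways of reaching a truce. A truce requires the taker to have enough cash to buy out the maker. Under the handshake, when the taker's cash is scarce, capitalization grows relative to that cash by the factor $\widehat G\varepsilon$ per round. Impatient players must wait for shocks to undo this growth.

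Players who are patient enough to sustain a toll can use it to replenish the taker's cash. They only need capitalization to fall relative to total cash, and that ratio grows by the factor $G\varepsilon$. See Appendix A.4 for the full proof.

**Corollary 1.** *Let $\log\varepsilon\sim N(-\sigma^2/2,\sigma^2)$, and let $P_1\to\infty$.*

1. *If $\sigma^2<2\log G$, then $q(P_1)\to0$ for all discount factors and holdings.*
2. *If $\sigma^2\ge2\log\widehat G$, then $\liminf q(P_1)>0$ for all discount factors and holdings.*
3. *Suppose $2\log G\le\sigma^2<2\log\widehat G$. Fix $\lambda_1\in(0,1/G)$ and holdings with a sufficiently small maker share. Then $\liminf q(P_1)>0$ at $\lambda=\lambda_1$, whereas $q(P_1)\to0$ for all sufficiently small $\lambda$.*

*Proof.* Here $\vartheta(\bar G)=\max\{0,\,2\sigma^{-2}\log\bar G-1\}$. Apply Theorem 4. $\square$

For example, an impact limit of $0.1\%$ and a volatility of $2\%$ per round give $\vartheta(G)\approx4$.

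## 8 Future works and conclusion

Several questions remain. We have not determined the exact exponent for the combinations of patience and holdings between parts (B) and (C) of Theorem 4, and our constant $r_0$ is very small. The non-collusive equilibria are constructed for two risk-neutral players. They use the public signal and the original model's unbounded bid illiquidity. Theorem 2 requires common preferences and sequential moves, and does not assert that equilibria exist in every sequential market. Finally, our results describe equilibria, and do not say which one a given learning algorithm selects.

In conclusion, the collusion found by Foscari et al. persists under full rationality. It is the only outcome with a finite horizon. With an infinite horizon, it occurs with high probability in every equilibrium when positions are large and impact outweighs volatility.

Threats play the opposite role here from the one they play in oligopoly. The handshake uses none, while our equilibria with fundamental pricing rely on them. An audit that searches for reward–punishment schemes would find nothing in the equilibrium that inflates the price most.

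## A Technical Appendix

A *node* of a round is a history that includes the round's signal and some, none or all of its moves. The *root* includes none of the moves, and an *end node* includes all of them. We write $U^p(h)$ for the continuation payoff at node $h$, including the current round.

In equilibrium, the player $p$ who moves at $h$ has $U^p(h)\ge U^p(h')$ for every child $h'$ of $h$. Equality holds almost surely for the child actually chosen.

### A.1 Proof of Theorem 2

Normalize $C=1$.

**Step 1: trades have little effect on a large position.** Fix a round, relabel it as round 1, and fix a player with position $X=P_1I_1\ge1$. Put $R_t=P_{t+1}/P_1$ and $w_t=W_{t+1}/X$. We claim that there are $\rho\in(0,1]$ and $D_1$ such that $\lambda\mathbb E(G\varepsilon)^{1-\gamma-\rho}<1$ and, at every node $h$ of the round and under any profile,
$$\mathbb E_h\sum_{t\ge1}\lambda^{t-1}|u(w_t)-u(R_t)|\le D_1X^{-\rho}. \tag{4}$$
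The player's cash lies in $[0,1]$, so $|I_{j+1}-I_j|\le1/(\eta_jP_j)$. Hence
$$|w_t-R_t|\le\frac1X\Big(1+\sum_{j=1}^t\frac{P_{t+1}}{\eta_jP_j}\Big). \tag{5}$$

*Case $\gamma<1$.* Take $\rho=1-\gamma$, so that $|u(w)-u(R)|\le|w-R|^\rho/\rho$. By (5) and subadditivity,
$$\mathbb E_h|w_t-R_t|^\rho\le X^{-\rho}(t+1)\max\{1,\mathbb E(G\varepsilon)^\rho\}^t.$$
Summing over $t$ gives (4).

*Case $\gamma\ge1$.* For $y\ge0$ let $\psi(y)=\mathbb E(\eta_0\varepsilon)^{-y}$. This function is continuous, with $\psi\ge1$ and $\psi(0)=1$.

Impact multiplies wealth by at least $\eta_0$. The shock then multiplies it by $1-\pi+\pi\varepsilon$, where $\pi\in[0,1]$ is the fraction of wealth invested. By convexity, $\mathbb E(1-\pi+\pi\varepsilon)^{-y}\le\mathbb E\varepsilon^{-y}$. Since $1\le W_1/X\le2$, we obtain
$$\mathbb E_hw_t^{-y}\le\psi(y)^t,\qquad \mathbb E_hw_t\le2G^t.$$
The same bounds hold for $R_t$. Thus, for any $\nu>1$, the variable $Z_t=1+|u(w_t)|+|u(R_t)|$ satisfies
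$$\|Z_t\|_\nu=O\big((t+1)\,\psi(\nu(\gamma-1))^{t/\nu}\big).$$
For $\gamma=1$, this uses $\mathbb E_he^{|\log w_t|}\le2G^t+\psi(1)^t$ and the same bound for $R_t$.

Put $\Delta_t=|w_t-R_t|/R_t$. By (5),
$$\mathbb E_h\Delta_t^y\le X^{-y}(t+1)\psi(y)^t\qquad(0<y\le1).$$
We also have $|u(w_t)-u(R_t)|=O(\Delta_t^\rho Z_t)$ for every $\rho\in(0,1]$. This follows from the mean value theorem if $\Delta_t\le1/2$, and from the triangle inequality otherwise.

Let $\nu'$ be the conjugate exponent of $\nu$, and suppose $\rho\nu'\le1$. Hölder's inequality bounds the $t$-th term of (4) by a constant times
$$X^{-\rho}(t+1)^2\Big[\lambda\,\psi(\nu(\gamma-1))^{1/\nu}\,\psi(\rho\nu')^{1/\nu'}\Big]^t.$$
Since $\lambda\psi(\gamma-1)<1$, we can take $\nu$ close to one, and then $\rho$ small, so that the bracket and $\lambda\psi(\gamma-1+\rho)$ are both less than one. This proves the claim.

**Step 2: the shortfall at a root.** Fix an equilibrium. With the same relabeling, put $R_t^*=\prod_{j=1}^tG\varepsilon_{j+1}$ and
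$$\ell(h)=\mathbb E_h\sum_{t\ge1}\lambda^{t-1}\big(u(R_t^*)-u(R_t)\big).$$
Our conditions on $\lambda$ give $0\le\ell\le\bar\ell$ for a constant $\bar\ell$. Let $m$ be the smallest position at the start of the round.

Within the round, each player's payoff is a fixed increasing affine function of $\mathbb E_h\sum_t\lambda^{t-1}u(w_t)$. So if $m\ge1$, then (4) gives, for any two nodes of the round,
$$U^p(h)\ge U^p(h')\quad\Longrightarrow\quad\ell(h)\le\ell(h')+2D_1m^{-\rho}. \tag{6}$$
Apply (6) along a sequence of moves that yields $\eta=G$. If $h$ is the root and $h^+$ is the next root after those moves, then
$$\ell(h)\le2LD_1m^{-\rho}+\lambda\,\mathbb E\big[(G\varepsilon)^{1-\gamma}\ell(h^+)\big]. \tag{7}$$
The smallest position at $h^+$ is at least $(m-1)G\varepsilon$.

Put $\lambda'=\lambda\mathbb E(G\varepsilon)^{1-\gamma}<1$ and $\lambda''=\lambda\mathbb E(G\varepsilon)^{1-\gamma-\rho}<1$. Choose $\bar m\ge2$ so that $\lambda''(m/(m-1))^\rho\le(1+\lambda'')/2$ for $m\ge\bar m$, and set
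$$D_2=\max\{\bar\ell\bar m^\rho,\ 4LD_1/(1-\lambda'')\}.$$
By induction on $j$, every root satisfies $\ell\le D_2m^{-\rho}+\bar\ell(\lambda')^j$. Indeed, this is trivial if $j=0$ or $m\le\bar m$, and otherwise it follows from (7). Letting $j\to\infty$ gives $\ell\le D_2m^{-\rho}$ at every root.

**Step 3: the realized impact.** Suppose $m\ge1$. Along the moves actually played, (6) applies almost surely in the reverse direction. The realized end node therefore has $\ell\le(D_2+2LD_1)m^{-\rho}$. At that node, concavity gives
$$\ell\ge\mathbb E[u(G\varepsilon)-u(\eta\varepsilon)]\ge(G-\eta)\,\mathbb E[\varepsilon u'(G\varepsilon)].$$
Return to the original numbering of rounds. For some $D_3\ge1$, almost surely in every round,
$$(\eta_t/G)^\rho\ge\eta_t/G\ge1-D_3m_t^{-\rho}. \tag{8}$$
This also holds trivially when $m_t<1$. Since $m_{t+1}\ge(\eta_tm_t-1)_+\,\varepsilon_{t+1}$, subadditivity and (8) give, with $D=D_3+1$,
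$$m_{t+1}^\rho\ge(m_t^\rho-D)(G\varepsilon_{t+1})^\rho. \tag{9}$$

**Step 4: summation.** Put $\Pi_t=P_t^*/P_1$ and $y_t=1-Dm_1^{-\rho}\sum_{j<t}\Pi_j^{-\rho}$. Iterating (9) gives $m_t^\rho\ge m_1^\rho\Pi_t^\rho y_t$.

If $DY\ge m_1^\rho$, the claimed lower bound is trivial. Otherwise every $y_t$ is positive, and (8) gives
$$(\eta_t/G)^\rho\ge1-\frac{D}{m_1^\rho\Pi_t^\rho y_t}=\frac{y_{t+1}}{y_t}.$$
Multiplying over rounds yields $(P_t/P_t^*)^\rho\ge y_t\ge1-DY/m_1^\rho$. The upper bound holds because $\eta_t\le G$, and the probability estimate follows from Lemma 2. $\square$

### A.2 Tolls

The rest of the appendix concerns the two-player game.

Call a profile from state $s$ *safe* if it gives the maker at least $H^{\mathbb M}(s)$. Its *levy* is the taker's relative loss, $(H^{\mathbb T}(s)-U^{\mathbb T})/\Lambda$. A public lottery between the handshake and a safe profile with levy $f$ achieves any levy in $[0,f]$. One uniform signal suffices for several independent lotteries.

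In every profile below, a deviation by the maker starts the handshake immediately, beginning with the taker's reply. By Lemma 1(c), the deviation earns at most $H^{\mathbb M}$. **The maker therefore has no profitable deviation at any node where the continuation is safe.**

Call a round *regular* if the maker quotes $(V,0)$ and the taker plays $k\in[K/2,K]$. The next lemma allows a levy to be postponed.

**Lemma 3** (Deferral). *Fix a state $s_1$, a number $0<f\le x\,i_1^{\mathbb T}/2$, and a stopping time $\tau\in\{1,2,\dots,\infty\}$ of the shocks. For each history that reaches round $\tau$ through regular rounds, fix a safe continuation with levy exactly $f$.*

*Consider the profile that prescribes the handshake, except that it switches to this continuation at $\tau$ if all earlier rounds were regular. It has no profitable one-shot deviation before the switch. It is safe, and its levy is $f\Phi_1$, where*
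$$\Phi_t=\mathbb E_t\big[(\lambda G)^{\tau-t}F_\tau/F_t\,;\ \tau<\infty\big]\le1\qquad(t\le\tau).$$

*Proof.* The bound on $\Phi_t$ follows from optional stopping for the positive martingale $F$. Consider a round $t<\tau$ reached through regular rounds. The prescribed path is the handshake until $\tau$. So it is safe, and it gives the taker $H^{\mathbb T}(s_t)-f\Phi_t\Lambda_t$. The taker's inventory share has not decreased, so $f\Lambda_t\le xb_t/2$.

A deviation to $k\in[K/2,K]$ pays $J^{\mathbb T}(\eta,z)-f\Phi_t\Lambda_t\eta/G$. By Lemma 1(b), it loses at least $(G-\eta)(b_t-f\Lambda_t/G)\ge0$.

A deviation to $k<K/2$ pays $J^{\mathbb T}(\eta,z)$ with $G-\eta\ge x/2$. It loses at least $xb_t/2-f\Lambda_t\ge0$. $\square$

Define the maker's *exposure* $r(s)$ by
$$N(s)=\min\{a+b,\ a+c\},\qquad r(s)=\frac{a}{N(s)}=\max\Big\{i^{\mathbb M},\frac{a}{a+c}\Big\}.$$
If $r\le1/2$, then $N/2\le\min\{b,c\}\le N$.

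Call a shock *low* if $G\varepsilon\le1/2$, and put $\omega=\mathbb E[\varepsilon;\ \varepsilon\text{ is low}]>0$. For $M\ge1$, let $n(M)$ be the least integer $n$ with $n\ge4M/K^2$ and $2^{-n}\le(1-K^2)/2$.

**Lemma 4** (Buy-back). *Let $r(s_1)\le r_0\le1/2$ and $n=n(M)$. Suppose that in round 1 the taker sells shares worth $y\le Mr_0N(s_1)$ at zero impact, where $y<0$ denotes a purchase. If rounds $2,\dots,n+1$ are regular and $\varepsilon_2,\dots,\varepsilon_{n+2}$ are low, then $r(s_{n+2})\le r_0$.*

*Proof.* Choose the unit of inventory so that $P_1=1$, and write $N=N(s_1)$. All prices in rounds $2,\dots,n+1$, before and after impact, are at most $1/2$. Also $P_{n+2}\le2^{-n}$.

Suppose that $I_{n+2}^{\mathbb M}>r_0N$. Since $I_1^{\mathbb M}\le r_0N$, the taker has bought fewer than $y$ shares in the regular rounds, and so $y>0$. Its cash has therefore stayed above $y/2$, and the maker's inventory has stayed above $r_0N\ge y/M$. Thus $A_t\ge y/M$ in each of these rounds. The taker has then bought at least $nK^2y/(4M)\ge y$ shares, a contradiction.

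Hence $I_{n+2}^{\mathbb M}\le r_0N$, and the maker's inventory share is at most $r_0$. Its position is at most $2^{-n}r_0N$ and its cash is at least $(1-K^2)N/2$. Their ratio is also at most $r_0$. $\square$

Put $M_0=g/(\lambda x)>1$. At a state with $r(s)\le r_0$, the *toll* is the following path. The maker quotes $(0,0)$, the taker sells shares worth
$$y(s)=M_0r_0N(s),$$
and the handshake follows.

**Lemma 5** (Toll). *For every sufficiently small $r_0>0$ there is $\kappa_0>0$ such that the following hold whenever $r(s)\le r_0$.*

*(a) The toll is the path of a safe equilibrium. Its total payoff is $\lambda g\Lambda$, the maker receives at least $gr_0N(s)$, and its levy is at least $x/2$.*

*(b) The profile remains a safe equilibrium if the handshake that follows the payment is replaced by safe equilibria with levy in $[0,\kappa_0]$, chosen as a function of the next state.*

*Proof.* Put $f_0=x(1-K^2)/4$ and
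$$\kappa(M)=f_0\,\lambda\omega\,(\lambda G\omega)^{n(M)}.$$
The number $\kappa(M_0)$ does not depend on $r_0$, so we may require
$$r_0\le\frac{1-\lambda}{2},\qquad(1+M_0)r_0\le\min\Big\{\frac{K^2}{2},\frac{\kappa(M_0)}{2g}\Big\}. \tag{10}$$

*Payoffs.* The sale is feasible because $y(s)\le K^2N/2\le K^2\min\{b,c\}$. By Lemma 1(a), the total payoff is $\lambda g\Lambda$ and the maker receives at least
$$\lambda x\,y(s)=gr_0N\ge ga\ge H^{\mathbb M}(s).$$
The levy is at least $g(1-r_0)-\lambda g\ge g(1-\lambda)/2\ge x/2$.

*Punishment.* Suppose the taker instead sells shares worth $y'\ne y(s)$. Set $M=M_0$ if $y'<y(s)$, and $M=1/r_0$ otherwise. In both cases $y'\le Mr_0N$.

From round 2, use the profile of Lemma 3 with $f=f_0$. Take $\tau=n(M)+2$ if all shocks up to that round are low, and $\tau=\infty$ otherwise. The condition on $f$ holds because $i_2^{\mathbb T}\ge(1-K^2)/2$. By Lemma 4, a regular history has exposure at most $r_0$ at $\tau$. As the continuation there, use the lottery between a new toll and the handshake that has levy $f_0$. Deviations from the new toll are punished in the same way.

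This defines the profile at all histories. Its payoffs involve no circularity, because prescribed play from any history contains at most one further toll. By Lemma 3, there is no profitable one-shot deviation while a punishment is pending. It remains to check the taker's move in a toll round.

*The taker's incentive.* By the levy formula in Lemma 3, the deviation pays $J^{\mathbb T}(1,-y')-\kappa(M)\Lambda$.

If $y'<y(s)$, this is at most $\lambda g\Lambda-\kappa(M_0)\Lambda$. By (10), compliance pays at least
$$\lambda g(b-y(s))\ge\lambda g\Lambda-\kappa(M_0)\Lambda/2.$$
If $y'>y(s)$, Lemma 1(b) shows that the deviation loses at least $\kappa(1/r_0)\Lambda$.

Every deviation therefore loses at least $\kappa_0\Lambda$, where $\kappa_0=\min\{\kappa(M_0)/2,\ \kappa(1/r_0)\}$. This proves (a).

For (b), leave all punishments unchanged. The replacement does not hurt the maker, and it lowers the taker's compliance payoff by at most $\lambda\kappa_0\Lambda$. $\square$

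### A.3 Proof of Theorem 3

**Constants.** Put $\bar\lambda=(1+\lambda)/2$. By dominated convergence, there is $\xi\in(0,1)$ such that
$$\zeta:=\frac{\lambda}{\bar\lambda}\,\mathbb E\big[\varepsilon\,(2\max\{1,\varepsilon\})^\xi\big]<1.$$
For the rest of the paper, fix $r_0$ as in Lemma 5, with $(1+M_0)r_0\le1-\zeta$. Choose $r_1\in(0,r_0)$ so small that
$$\lambda(r_0/r_1)^\xi\ge1,\qquad r_1\le\tfrac12\lambda^2\bar\lambda(1-\zeta)\,\omega r_0. \tag{11}$$

**The profile.** We define a profile $S(s)$ at every state, together with a target $\iota(s)$ for its total payoff divided by $g\Lambda$.

| Exposure | Profile $S(s)$ | Target $\iota(s)$ |
|---|---|---|
| $r>r_0$ | handshake | $1$ |
| $r_1<r\le r_0$ | toll equilibrium | $\lambda$ |
| $r\le r_1$ | truce | $\lambda\bar\lambda(r/r_1)^\xi$ |

In a truce round, the maker quotes $(0,\sqrt{b/a})$ and the taker plays $K$. Let $s'$ be the next state. If the taker deviates, play continues with $S(s')$. If the taker complies, play continues with $S(s')$ with probability $1-p(s)$, and with a *release* with probability $p(s)$, defined below.

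A release is a fair lottery between the toll equilibrium and the handshake if $r(s')\le r_0$, and is the handshake otherwise. Its normalized total payoff $j(s')$ is therefore $\bar\lambda$ or $1$.

**The effect of one order.** Under the truce quote, a sale requires $k^2<a/b$. It therefore at most doubles the maker's inventory. After a sale, the fraction of the maker's wealth held in the asset is at most $2\eta a/(\eta a+c)\le2a/(a+c)$. A purchase lowers exposure. Thus every action of the taker gives $\eta\le1$ and
$$r(s')\le2r(s)\max\{1,\varepsilon\}.$$
By (11), $\iota(s')\le\lambda(r(s')/r_1)^\xi$ at all states. Hence, for every action of the taker in a truce round,
$$\lambda\,\mathbb E[\varepsilon\,\iota(s')]\le\zeta\,\iota(s). \tag{12}$$

**The release probability.** With $s'$ the state after compliance, define $p=p(s)$ by
$$\iota(s)=\lambda(1-p)\,\mathbb E[\varepsilon\,\iota(s')]+\lambda p\,\mathbb E[\varepsilon\,j(s')]. \tag{13}$$
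The right side is affine in $p$. It is less than $\iota(s)$ at $p=0$ by (12), and at least $\lambda\bar\lambda\ge\iota(s)$ at $p=1$. So there is a unique solution in $(0,1]$. From (12), (13) and $\bar\lambda\le j\le1$,
$$(1-\zeta)\,\iota(s)\le p(s)\le(r(s)/r_1)^\xi. \tag{14}$$

The true normalized total payoff of $S$ lies in $[0,1]$. It equals $\iota$ when $r>r_1$, and satisfies the recursion (13) when $r\le r_1$. This recursion is a contraction in the supremum norm, so the total payoff is exactly $\iota(s)g\Lambda$. Both players' payoffs are nonnegative, because $\eta\ge1$ on the prescribed path.

**The maker's incentive.** A zero-impact trade preserves $N$. After compliance and a low shock, we thus have $r(s')\le r_1$ and $N(s')\ge\varepsilon N(s)$. Count only a release into a toll after such a shock. By Lemma 5(a), (14) and (11), the maker receives at least
$$\tfrac12\lambda\,p(s)\,\omega\,gr_0N\ \ge\ gr_1(r/r_1)^\xi N\ \ge\ grN=ga\ \ge\ H^{\mathbb M}(s).$$
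So the truce is safe.

**The taker's incentive.** On the prescribed path, all gains come from the final handshake, if it ever starts. Before it starts there are only purchases and at most one toll. The maker's inventory share is then at most $(1+M_0)r_0\le1-\zeta$. By Lemma 1(a), compliance gives the taker at least a fraction $\zeta$ of the total payoff, that is, at least $\zeta\iota(s)g\Lambda$.

A deviation earns nothing positive in the current round, and afterwards at most the total payoff of $S(s')$. By (12), it pays at most $\zeta\iota(s)g\Lambda$. Hence $S(s)$ is an equilibrium.

We note for later use that the levy of a truce lies in $[x/2,g]$. This follows as for the toll, because the taker's payoff lies in $[0,\lambda g\Lambda]$.

**The truce lasts.** Put $w=2/\delta$. Suppose that $a_1\le r_2\min\{b_1,c_1,d_1\}$, where $wr_2\le r_1$. By the maximal inequality for positive martingales, the event $\sup_tF_t\le wF_1$ has probability at least $1-\delta/2$.

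On this event, while the truce lasts, every share costs at most $wP_1$. The inequality $C_t^{\mathbb T}\ge wP_1I_t^{\mathbb M}$ holds initially and is therefore preserved. So $A_t=I_t^{\mathbb M}$, and
$$r(s_t)\le\max\{a_t/b_t,\ a_t/c_t\}\le wr_2(1-K^2)^{t-1}\le r_1.$$
The truce can then end only through a release. Conditionally on the shocks, (14) bounds the probability of any release by
$$\frac{(wr_2/r_1)^\xi}{1-(1-K^2)^\xi}.$$
This is at most $\delta/2$ for small $r_2$. If the truce never ends, then $P_t=F_t$ for all $t$. $\square$

### A.4 Proof of Theorem 4

We first show that a truce can be reached at an arbitrarily small cost to the taker.

**Lemma 6.** *For every $M\ge1$ there are $f_M,p_M>0$ with the following property. If $a\le M\min\{b,c,d\}$ and $0<f\le f_M$, then there is a safe equilibrium with levy exactly $f$ in which impact stops with probability at least $p_Mf$.*

*Proof.* In a regular round, $a$ is multiplied by at most $G\varepsilon$, the cash $c$ does not decrease, and $d$ is multiplied by at least $1-K^2G$. Hence
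$$\frac{a_{t+1}}{\min\{c_{t+1},d_{t+1}\}}\le\widehat G\varepsilon_{t+1}\,\frac{a_t}{\min\{c_t,d_t\}}. \tag{15}$$
Take $r_2<1$ from the proof of Theorem 3 with $\delta=1/2$. Choose $n$ with $M(1-K^2/4)^{n-1}\le r_2$. Let $\tau=n+1$ if $\widehat G\varepsilon_t\le r_2/M$ for $t=2,\dots,n+1$, and $\tau=\infty$ otherwise.

On a regular history with $\tau<\infty$, (15) gives $a_t\le r_2\min\{c_t,d_t\}$ for $2\le t\le\tau$. In rounds $2,\dots,n$ we then have $A_t=I_t^{\mathbb M}$, so each of them multiplies $a/b$ by at most $1-K^2/4$. The state $s_\tau$ therefore satisfies the hypothesis of Theorem 3.

For this stopping time, $\Phi_1\in(0,1]$ does not depend on the state. Put $f_M=\Phi_1x/(2+2M)$. At $\tau$, use the lottery between the truce and the handshake that has levy $f/\Phi_1$. It selects the truce with probability at least $f/g$. Since $i_1^{\mathbb T}\ge1/(1+M)$, Lemma 3 applies and gives the result with $p_M=\mathbb P(\tau<\infty)/(2g)$. $\square$

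Below we write $\widehat\Pi_t=\widehat G^{t-1}F_t/F_1$.

**(A) General bounds.** The upper bound is Theorem 2, since $m_1$ is proportional to $P_1$.

For the lower bound, let $\tau$ be the first $t$ with $\widehat\Pi_t\le\min\{c_1,d_1\}/a_1$. By (15), on a regular history the state $s_\tau$ satisfies the hypothesis of Lemma 6 with $M=\max\{1,I_1^{\mathbb M}/I_1^{\mathbb T}\}$. Apply Lemma 3 with those equilibria as continuations and $f=\min\{f_M,\ x\,i_1^{\mathbb T}/2\}$. This gives
$$q(P_1)\ge p_Mf\,\mathbb P(\tau<\infty).$$
The right side is positive by Assumption 1. It is $\Omega(P_1^{-\vartheta(\widehat G)})$ by Lemma 2.

**(B) The upper bound is attained.** Consider any state with $r\le r_0$. After the toll $y=y(s)$ is paid, the maker's position is at most $2y$. The taker's cash is at least $y$, and $b$ and $c$ are at least $(1-K^2)y$. If the next shock is at most one, the next state therefore satisfies the hypothesis of Lemma 6 with $M=2/(1-K^2)$.

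After such a shock, continue with the equilibrium of Lemma 6 with levy $\min\{f_M,\kappa_0\}$. After any other shock, continue with the handshake. By Lemma 5(b), the result is a safe equilibrium. Its levy lies in $[x/2,g]$, and impact stops with probability bounded below independently of the state.

Mix this equilibrium with the handshake to obtain levy exactly $x/4$. The mixing probability is at least $x/(4g)$. So in the mixture, impact stops with probability at least some constant $p_0>0$.

Now suppose $i_1^{\mathbb M}\le r_0$, and let $\tau$ be the first $t$ with $P_t^*\le r_0C_1^{\mathbb M}/I$. On a regular history, $P_t\le P_t^*$, the maker's cash does not decrease, and its inventory does not increase. Hence $r(s_\tau)\le r_0$. Since $i_1^{\mathbb T}\ge1/2$, Lemma 3 applies with $f=x/4$. By Lemma 2,
$$q(P_1)\ge p_0\,\mathbb P(\tau<\infty)=\Omega\big(P_1^{-\vartheta(G)}\big).$$
Together with (A), this proves (B).

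**(C) The lower bound is attained.** By (A), it remains to prove $q(P_1)=O(P_1^{-\vartheta(\widehat G)})$. We refine the proof of Theorem 2, replacing total cash by the taker's cash.

Let $2i_0$ be the smaller initial inventory share. Choose $\lambda_0$ so that every $\lambda\le\lambda_0$ satisfies
$$16\lambda G\le1,\qquad\lambda g\max\{1,2/x\}\le i_0/3.$$
Fix an equilibrium. For a node $h$ of a round that starts in state $s$, put
$$e=d/\Lambda,\qquad\ell(h)=g-\big(U^{\mathbb M}(h)+U^{\mathbb T}(h)\big)/\Lambda\ge0.$$
At a root, each player can guarantee zero by making all impact vanish. So $\ell\le g$ at roots.

*Bounding the transfers.* Relabel the current round as round 1. The trade in round $j$ changes each inventory share by $|z_j|/(\eta_jΛ_j)$ in absolute value. Given that trade, the expected total payoff from later rounds, discounted to round 1, lies in $[0,\lambda^jg\eta_j\Lambda_j]$. Writing each later inventory share as the current one plus these changes, we obtain
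$$\big|U^p(h)-i^p(g-\ell(h))\Lambda\big|\le\lambda g\,\mathbb E_h\sum_j\lambda^{j-1}|z_j|.$$
A round with a sale has $|z_j|\le\Lambda_j$ and $G-\eta_j\ge x$. So (2) gives $\mathbb E_h\sum_j\lambda^{j-1}z_j^-\le\ell(h)\Lambda/x$, where $z^-=\max\{-z,0\}$. All partial sums of the $z_j$ are at most $d$, so $\sum_j\lambda^{j-1}z_j\le d$ by summation by parts. Since $|z|=z+2z^-$,
$$\big|U^p(h)/\Lambda-i^p(g-\ell(h))\big|\le\lambda g\big(e+2\ell(h)/x\big)\le\frac{i_0}{3}\big(e+\ell(h)\big).$$
Consequently, if $i^p\ge i_0$, any two nodes of the round satisfy
$$U^p(h)\ge U^p(h')\quad\Longrightarrow\quad\ell(h)\le2\ell(h')+e. \tag{16}$$

*The shortfall at a root.* Put $\phi(s)=e+(3i_0/2-i^{\mathbb M})_+$ and $D_4=\max\{6,\ 2g/i_0\}$. We show by induction on $j$ that
$$\ell\le D_4\phi+4^{-j}g$$
at every root with $i^{\mathbb T}\ge i_0$. This is trivial if $j=0$ or $i^{\mathbb M}<i_0$. Otherwise, apply (16) to the two handshake moves. If $h^+$ is the next root after them, then
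$$\ell(h)\le3e+4\lambda G\,\mathbb E[\varepsilon\,\ell(h^+)].$$
These moves raise $i^{\mathbb T}$, lower $i^{\mathbb M}$ by at most $e$, and give $e^+\le e/\varepsilon$. Hence $\mathbb E[\varepsilon\phi(s^+)]\le2\phi(s)$, and the induction step follows from $4\lambda G\le1/4$. Letting $j\to\infty$ gives $\ell\le D_4\phi$.

*The realized path.* Return to the original numbering. Consider a round with $i_t^{\mathbb M}\ge3i_0/2$ and $i_t^{\mathbb T}\ge i_0$, so that $\phi=e_t$. Apply (16) in reverse along the two moves played. By (2), the end node has $\ell\ge G-\eta_t$. Hence, almost surely,
$$G-\eta_t\le D_5e_t,\qquad D_5=4D_4+3.$$
Fix $\bar e\in(0,i_0/2]$ with $D_5\bar e<x$. If also $e_t\le\bar e$, then $d_t\le a_t$, and the order is a purchase with $k_t\ge K-D_5e_t/V$. The function $\eta/(1-\eta k^2)$ is Lipschitz on $[1,G]\times[0,K]$ and equals $\widehat G$ at $(G,K)$. So, for a constant $D_6>0$,
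$$\frac1{e_{t+1}}=\frac{\eta_t\,\varepsilon_{t+1}}{(1-\eta_tk_t^2)\,e_t}\ge\Big(\frac1{e_t}-D_6\Big)\widehat G\varepsilon_{t+1},\qquad i_t^{\mathbb M}-e_t\le i_{t+1}^{\mathbb M}\le i_t^{\mathbb M}. \tag{17}$$

Put $\widehat Y=\sum_t1/\widehat\Pi_t$, and consider the event
$$2e_1\widehat Y\le\min\{1/D_6,\ \bar e\}.$$
We claim that on this event every round satisfies
$$e_t\le2e_1/\widehat\Pi_t\le\bar e,\qquad i_t^{\mathbb M}\ge3i_0/2,\qquad i_t^{\mathbb T}\ge2i_0.$$
This holds for $t=1$. If it holds before round $t$, then (17) gives
$$\frac{1}{e_t\widehat\Pi_t}\ge\frac1{e_1}-D_6\widehat Y\ge\frac1{2e_1},\qquad i_t^{\mathbb M}\ge2i_0-2e_1\widehat Y\ge\frac{3i_0}{2},$$
and the taker's share has not decreased. This proves the claim.

On this event $\sum_te_t<\infty$, so $\eta_t\to G$ and the play is collusive. Since $e_1$ is proportional to $1/P_1$, Lemma 2 shows that the complementary event has probability $O(P_1^{-\vartheta(\widehat G)})$. The bound is uniform over equilibria, which proves (C). $\square$
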